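# A short proof of the skewed K-divergence bound for greedy mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a target distribution $P$, a mixture density $\bar\phi_Q$ over a family $\Phi$, and a skew $\lambda\in(0,1)$. Suppose that Li's second-moment constant $c_Q^2(P)$ is defined and finite and that the greedy maximizers exist. We give a short, self-contained proof that the greedy $k$-component mixture, blended with a fraction $\lambda$ of $\bar\phi_Q$, falls short of $\bar\phi_Q$ in expected log-likelihood by at most $\log(1/\lambda)\,c_Q^2(P)/(k+1)$ when Barron's weights or optimal weights are used. Equal weights cost a logarithmic factor. This gives the known skewed K-divergence theorem with smaller constants. One differentiation replaces the chain of lemmas from Li's thesis.

## 1 Introduction

Jones [1992] and Barron [1993] obtained $1/k$ rates for greedy approximation in Hilbert space from a simple principle: the best new term does at least as well as a randomly drawn one. For squared error, the effect of a random term is found by expanding a square. Li [1999] and Li and Barron [1999] carried the principle over to mixture densities with a bounded density ratio. There the logarithm has to be bounded by a quadratic, and most of the work goes into finding a quadratic whose leading coefficient depends only logarithmically on the ratio bound.

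A later manuscript, which we cite as [Source], dispenses with the ratio bound by blending each iterate with a fraction $\lambda$ of the comparison mixture. Its main result, Theorem 2.1 there, is the subject of this note. The proof in [Source] passes to an auxiliary family and modifies the proofs of Li's Lemmas 5.8 and 5.9. It also calls on his Lemmas 5.3, 5.4 and 5.6 and on Lemma 3.1.1 of Brinda [2018], and it treats the first step separately.

A shorter route to a $1/k$ rate is the second-derivative argument of Zhang [2003], which Chong, Nguyen and Nguyen [2024] apply to a related lifted divergence. In the present setting, however, that argument gives a constant of order $\lambda^{-2}$ for small $\lambda$, whereas the theorem asserts order $\log(1/\lambda)$.

We keep the averaging principle of Jones and Barron, Li's plan of bounding the logarithm by a quadratic, and the standard way of summing the resulting recursion. The new ingredient is the quadratic bound itself. It comes from integrating $z(1-z)\le 1/4$ along a line segment, and the factor $\log(1/\lambda)$ arises as $\int_\lambda^1 dt/t$. The bound needs no case analysis and holds for every step weight, so it covers the first step too.

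All proofs are collected in the final section.

## 2 Approximation by greedy mixtures

Let $\Phi=\{\phi_\gamma:\gamma\in\Gamma\}$ consist of probability densities on $\mathcal X$ for a common $\sigma$-finite measure. Let $Q$ be a probability measure on $\Gamma$, with $(\gamma,x)\mapsto\phi_\gamma(x)$ product-measurable. For a probability measure $P$ on $\mathcal X$, write

$$
\bar\phi_Q(x):=\mathbb E_{\gamma\sim Q}\,\phi_\gamma(x),
\qquad
c_Q^2(P):=\mathbb E_{X\sim P}\,\frac{\mathbb E_{\gamma\sim Q}\,\phi_\gamma^2(X)}{\bar\phi_Q^2(X)} .
$$

The distribution with density $\bar\phi_Q$ is denoted $\bar\Phi_Q$. As is implicit in [Source], we take $0<\bar\phi_Q<\infty$ to hold $P$-almost surely, so that ratios to $\bar\phi_Q$ are defined.

The greedy mixtures have densities

$$
p_k=(1-\alpha_k)p_{k-1}+\alpha_k\phi_{\gamma_k},\qquad \alpha_1=1 .
$$

The component $\gamma_k$ is chosen to maximize the expected log of $(1-\lambda)p_k+\lambda\bar\phi_Q$ under $P$, that is,¹ to minimize

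$$
D_k:=\mathbb E_{X\sim P}\log\frac{\bar\phi_Q(X)}{(1-\lambda)p_k(X)+\lambda\bar\phi_Q(X)} .
$$

Following [Source], we assume that each optimum is attained. *Barron's weights* are $\alpha_k=2/(k+1)$, and *equal weights* are $\alpha_k=1/k$. With *optimal weights*, $\alpha_k$ is optimized together with $\gamma_k$ for $k\ge2$.

> ¹ The two objectives differ in sign and by the constant $\mathbb E_P\log\bar\phi_Q$. Whenever the maximal expected log is finite, its maximizers minimize $D_k$. Otherwise the unnormalized objective may fail to distinguish the candidates, and the greedy rule is understood in the ratio form.

**Theorem 2.1.** *In the setting above, let $\lambda\in(0,1)$ and $k\ge1$. With Barron's weights or optimal weights,*

$$
D_k\le\frac{\log(1/\lambda)\,c_Q^2(P)}{k+1}.
$$

*With equal weights,*

$$
D_k\le\frac{(1+\log k)\log(1/\lambda)\,c_Q^2(P)}{4k}.
$$

The corresponding bounds in Theorem 2.1 of [Source] are

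$$
\frac{\log(3\sqrt e/\lambda)\,c_Q^2(P)}{k}
\qquad\text{and}\qquad
\frac{(1+\log k)\log(2\sqrt e/\lambda)\,c_Q^2(P)}{k},
$$

and both follow at once. That statement also allows the two endpoints, which are trivial: its bounds are infinite at $\lambda=0$, and $D_k=0$ at $\lambda=1$.

The theorem rests on one inequality for a real random variable.

**Lemma 2.2.** *Let $\lambda\in(0,1)$, $\alpha\in[0,1]$ and $u>0$. Let $R\ge0$ satisfy $\mathbb ER=1$ and $\mathbb ER^2<\infty$, and put $Y:=(1-\alpha)u+\alpha[\lambda+(1-\lambda)R]$. Then*

$$
\mathbb E\log Y\ \ge\ (1-\alpha)\log u-\frac{\alpha^2}{4}\log(1/\lambda)\,\mathbb ER^2 .
$$

The factor $1/4$ matters for reaching the constant stated in [Source]. With Barron's weights, a recursion $D_k\le(1-\alpha_k)D_{k-1}+\alpha_k^2C$ yields only $4C/k$ asymptotically. This factor of 4 is present in Li and Barron's theorem; see also its restatement by Nguyen and McLachlan [2016, Thms 18 and 20]. Inequality (1) of [Source] has $C\ge[\frac12+\log(1/\lambda)]\,c_Q^2(P)$, so it does not by itself give the constant stated there for Barron's weights. The proof below shows that the stated constant is nevertheless valid.

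When the algorithm is run with target $\bar\Phi_Q$, the quantity $D_k$ is a skewed K-divergence, and $\lambda=1/2$ gives the ordinary K-divergence. As in [Source], this leads to a bound on the Hellinger distance $d_H$, the $L^2$ distance between square roots of densities.

**Corollary 2.3.** *Run the greedy algorithm with target $\bar\Phi_Q$ and $\lambda=1/2$, and let $P_k$ have density $p_k$. With Barron's weights or optimal weights, every probability measure $P$ on $\mathcal X$ satisfies*

$$
d_H(P,P_k)\le d_H(P,\bar\Phi_Q)+\frac{3\,c_Q(\bar\Phi_Q)}{\sqrt{k+1}} .
$$

*With equal weights, the last term is replaced by $\frac32\,c_Q(\bar\Phi_Q)\sqrt{(1+\log k)/k}$.*

## Proofs

*Proof of Lemma 2.2.* Put $a:=(1-\alpha)u+\alpha\lambda>0$ and $s:=\alpha R\ge0$. As $t$ runs from $\lambda$ to $1$, the point $y_t:=a+(t-\lambda)s$ runs from $a$ to $Y$. Define

$$
f(t):=(1-s)\log y_t+s\Big(1-\frac t{y_t}\Big).
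$$

Since $z(1-z)\le1/4$ for all real $z$,

$$
f'(t)=\frac{(1-s)s}{y_t}-\frac s{y_t}+\frac{s^2t}{y_t^2}
=-\frac{s^2}{t}\cdot\frac t{y_t}\Big(1-\frac t{y_t}\Big)\ \ge\ -\frac{s^2}{4t}.
$$

Also $f(1)\le\log Y$, because $1-1/Y\le\log Y$. Integrating $f'$ over $[\lambda,1]$ therefore gives

$$
\log Y\ \ge\ (1-s)\log a+s\Big(1-\frac\lambda a\Big)-\frac{s^2}4\log\frac1\lambda .
$$

Now take expectations, using $\mathbb Es=\alpha$ and $\mathbb Es^2=\alpha^2\,\mathbb ER^2$. By the definition of $a$ and the inequality $z-1\ge\log z$, the first two terms on the right contribute

$$
(1-\alpha)\log a+\alpha\Big(1-\frac\lambda a\Big)
=(1-\alpha)\Big(\log a+\frac ua-1\Big)\ \ge\ (1-\alpha)\log u. \qquad\square
$$

*Proof of Theorem 2.1.* We may assume that $B:=\log(1/\lambda)\,c_Q^2(P)$ is finite. Put $u_k:=\lambda+(1-\lambda)p_k/\bar\phi_Q$, so that $D_k=-\mathbb E_P\log u_k$, and set $u_0:=1$ and $D_0:=0$.

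Adding $\phi_\gamma$ with weight $\alpha$ at step $k$ turns $u_{k-1}$ into

$$
Y_\gamma=(1-\alpha)u_{k-1}+\alpha[\lambda+(1-\lambda)R_\gamma],
\qquad R_\gamma:=\phi_\gamma/\bar\phi_Q .
$$

Take $\alpha=1/k$ for equal weights and $\alpha=2/(k+1)$ otherwise. In each case, including optimal weights, the greedy choice satisfies $D_k\le-\mathbb E_P\log Y_\gamma$ for every $\gamma$.

Average this inequality over $\gamma\sim Q$. Since $\log Y_\gamma\ge\log\lambda$, Tonelli's theorem lets us exchange the two expectations. For $P$-almost every $x$, the variable $R_\gamma(x)$ has mean $1$ and finite second moment under $Q$, so Lemma 2.2 gives

$$
D_k\le(1-\alpha)D_{k-1}+\frac{\alpha^2B}{4}\qquad(k\ge1). \tag{1}
$$

For $\alpha=2/(k+1)$, multiplying (1) by $k(k+1)$ yields

$$
k(k+1)D_k\le(k-1)kD_{k-1}+B,
$$

so $k(k+1)D_k\le kB$ by induction. For $\alpha=1/k$, multiplying (1) by $k$ yields

$$
kD_k\le(k-1)D_{k-1}+\frac B{4k},
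$$

so $kD_k\le\frac B4\sum_{j\le k}\frac1j\le\frac B4(1+\log k)$. $\square$

*Proof of Corollary 2.3.* Write $g:=\bar\phi_Q$ and $m:=(g+p_k)/2$. Applying $\log z\ge1-1/z$ at $z=\sqrt{g/m}$ gives the standard bound

$$
D_k=\int g\log\frac gm\ \ge\ 2\int\big(g-\sqrt{gm}\big)=\int\big(\sqrt g-\sqrt m\big)^2 .
$$

We have $g-p_k=2(g-m)$ and $\sqrt m\le(\sqrt g+\sqrt{p_k})/\sqrt2$. Hence, wherever $m>0$,

$$
\big|\sqrt g-\sqrt{p_k}\big|
=\frac{2(\sqrt g+\sqrt m)}{\sqrt g+\sqrt{p_k}}\,\big|\sqrt g-\sqrt m\big|
\le(2+\sqrt2)\,\big|\sqrt g-\sqrt m\big| .
$$

It follows that $d_H(\bar\Phi_Q,P_k)\le(2+\sqrt2)\sqrt{D_k}$. Theorem 2.1 and the triangle inequality finish the proof, since $(2+\sqrt2)\sqrt{\log2}<3$. $\square$

## References

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945, 1993.

W. D. Brinda. *Adaptive Estimation with Gaussian Radial Basis Mixtures*. PhD thesis, Yale University, 2018.

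M. C. Chong, H. D. Nguyen and T. Nguyen. Risk bounds for mixture density estimation on compact domains via the $h$-lifted Kullback–Leibler divergence. *Transactions on Machine Learning Research*, 2024. arXiv:2404.12586.

L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20:608–613, 1992.

J. Q. Li. *Estimation of Mixture Models*. PhD thesis, Yale University, 1999. Lemma numbers for this thesis and Brinda's are as cited in [Source].

J. Q. Li and A. R. Barron. Mixture density estimation. *Advances in Neural Information Processing Systems 12*, 279–285, 1999.

H. D. Nguyen and G. J. McLachlan. On approximations via convolution-defined mixture models. arXiv:1611.03974, 2016.

[Source] Manuscript on K-divergence and Hellinger approximation by greedy mixtures. The title and authors are omitted from the available copy.

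T. Zhang. Sequential greedy approximation for certain convex optimization problems. *IEEE Transactions on Information Theory*, 49:682–691, 2003.
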